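# Few Fixed Paths Do Not Suffice: Worst-Case Throughput of Loop-Free Routing in Payment Channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput optimal algorithm of Varma and Maguluri for payment channel networks searches all paths between a sender and a receiver, which is NP-hard. A common remedy is to search a short list of paths fixed in advance. In ordinary undirected networks with unit demands, logarithmically many paths per pair lose only a polylogarithmic factor.

We show that this fails when channels must stay balanced. For each $k$ and all large $n$, we construct a planar network with $n$ agents and unit capacities. On it, any fixed lists of $k$ loop-free paths per pair sustain, without on-chain rebalancing, only an $O(k^2\log(2k)/n)$ fraction of some demand in the capacity region. In this demand each active user sends and receives one unit. For constant $k$ the worst-case loss on such demands is therefore $\Theta(n)$, the same order as for a single spanning tree, and a polylogarithmic loss requires $n^{1/2-o(1)}$ paths. On a second family of networks, a polylogarithmic loss requires $2^{\Omega(\sqrt{\log n})}$ paths even when the demand is drawn from a known distribution, independently of the lists.

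## I. Introduction

Payment channel networks such as Lightning [2] let agents exchange a cryptocurrency without recording each transfer on the Blockchain. Two agents lock funds in a channel, and a payment between distant agents moves along a path of channels. A channel can operate indefinitely only if equal amounts cross it in the two directions. Any lasting difference has to be settled by on-chain rebalancing, which is slow and costly.

Varma and Maguluri [1] model such a system as a network of two-sided queues. Given a set $P_{ij}$ of valid paths for each pair of agents, they characterize the demands that can be stabilized with arbitrarily little rebalancing, and give a MaxWeight algorithm that stabilizes all of them. When every path is valid, the algorithm must solve a shortest path problem with negative weights. They leave a low-complexity alternative as an open problem.

The most direct candidate is to run the same algorithm on small sets $P_{ij}$, computed once. Spider [3] uses predetermined paths, and small candidate sets are described as the practical approach in [4]. The theory of ordinary networks supports this choice. Zuzic, Haeupler and Roeyskoe [5] prove that, for unit demands, $k$ well chosen paths per pair lose only a factor $n^{O(1/k)}$ for small $k$, and $O(\log n)$ paths lose a polylogarithmic factor. We ask whether this remains true under the balance constraint, and find that it does not.

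An example shows the obstacle. Alice pays Bob regularly across a long sequence of links, each made of many parallel channels. The money returns through local payments among strangers, one link at a time. A path on Alice's list is of lasting use only if, at every link, some stranger sends money back over the very channel that her path takes. If all the lists agree on a few channels, those channels become congested. If the lists are diverse, the strangers at each link may happen to leave a few channels unlisted. One such gap disables a path, and a long sequence of links has enough gaps to disable all of Alice's paths that avoid the congested channels.

**Main Contributions:** The results concern loop-free paths and demands in which each active user sends and receives one unit.

1. We construct planar unit-capacity networks on which every choice of $k$ paths per pair loses a factor $\Omega(n/(k^2\log(2k)))$ of the off-chain throughput on some demand. The bound applies to every routing algorithm confined to the lists, including state dependent algorithms that know the rates (Theorem 1).
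2. We show that the bound is tight up to a constant on these networks. For constant $k$ it is also tight over all unit-capacity networks. The list size needed for a polylogarithmic loss lies between $n^{1/2-o(1)}$ and $n$ (Proposition 1).
3. The demand in Theorem 1 depends on the lists. We give a second network and one fixed demand distribution on which a polylogarithmic loss requires $2^{\Omega(\sqrt{\log n})}$ paths. Secret random lists therefore do not restore the guarantees of ordinary networks (Theorem 2).
4. We extend both lower bounds to networks of degree three with unequal capacities, and to lists that depend on the counterparties of the sender and receiver (Corollary 1).

**Notation:** We write $[m]=\{1,\dots,m\}$, and $|\lambda|=\sum_{i\ne j}\lambda_{ij}$ for the total rate of a demand $\lambda$. The reverse of a directed edge $e$ is $\bar e$.

## II. Related Work

We first discuss payment networks, then routing on precomputed paths, and then the earlier ideas used in our proofs.

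The balanced flow formulation is due to Spider [3], and the queueing model to [1]. Sankagiri and Hajek [4] prove convergence of a pricing protocol to the best balanced flow on given paths. Sivaraman et al. [6] study throughput lost to deadlocked channel balances, and Pickhardt [7] studies which payments a topology makes feasible. We know of no earlier bound on how many paths are needed to preserve the capacity region.

Choosing paths before the demand and rates after it is called semi-oblivious routing. Hajiaghayi, Kleinberg and Leighton [8] showed that polynomially many paths can lose a factor $\Omega(\log n/\log\log n)$ in ordinary networks. The closest work to ours is [5]. For $\{0,1\}$-demands in undirected graphs, it obtains competitive ratio $n^{O(1/k)}$ when $k=o(\log n/\log\log n)$, and ratio $O(\log^3n/\log\log n)$ with $O(\log n/\log\log n)$ paths. It also shows that an exponent of order $1/k$ is necessary. With balance, our exponent is $1$ for every constant $k$.

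Our building block, two stars joined by parallel two-edge paths, also appears in the lower bound of [5]. What is new is its use in series, with return traffic that blocks paths through the balance constraint. The proof of Theorem 2 classifies channels by their popularity relative to the size of the demand, in the spirit of lower bounds for depth-two superconcentrators [9]. Our general upper bound is a routine application of the tree embeddings of Räcke [10], in the spanning tree form of [11], [12].

## III. Model and Definitions

This section recalls the model of [1] and defines the loss caused by a choice of paths.

### A. The Model

The network is a connected graph $G(V,E)$ with $n$ agents. Each channel gives two directed edges $e$ and $\bar e$ of equal capacity $c_e$. Capacities are $1$ unless stated otherwise. In slot $t$, a request of value $a_{ij}(t)\ge0$ arrives from $i$ to $j$. Requests are i.i.d. over time, with mean $\lambda_{ij}$.

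A *path system* $\mathcal P$ gives each ordered pair $(i,j)$ a nonempty list $P_{ij}$ of paths from $i$ to $j$. It is *$k$-sparse* if every list has at most $k$ paths. Paths are loop-free, as in [5] and in the implementation in [1].

An algorithm *confined to* $\mathcal P$ splits each request among the paths on its list. This adds an amount $y_e(t)$ to the queue of each edge $e$. The algorithm also chooses on-chain amounts $r_e(t)\ge0$ that keep the queues nonnegative, and
$$q_e(t+1)=q_e(t)+y_e(t)-s_e(t)-r_e(t),\qquad s_e(t)=\min\{q_e(t),q_{\bar e}(t),c_e\}.\tag{1}$$
The algorithm may use the entire history, the rates and random bits. Its *rebalancing rate* is at most $\epsilon$ if $\limsup_t \frac1t\sum_{\tau<t}\sum_e r_e(\tau)\le\epsilon$ almost surely.

### B. Capacity Region and Loss

A flow $x\ge0$ on the paths of $\mathcal P$ is *balanced* if
$$\sum_{p\ni e}x_p=\sum_{p\ni\bar e}x_p\le c_e\qquad\text{for all } e\in E.$$

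**Definition 1 (Capacity Region and Throughput).** The region $\mathcal C(\mathcal P)$ consists of the demands $\lambda$ for which some balanced flow has $\sum_{p\in P_{ij}}x_p=\lambda_{ij}$ for all pairs. We write $\mathcal C$ for this region when all loop-free paths are listed. The *off-chain throughput* $T_{\mathcal P}(\lambda)$ is the largest value of $\sum_px_p$ over balanced flows with $\sum_{p\in P_{ij}}x_p\le\lambda_{ij}$ for all pairs.

The set $\mathcal C(\mathcal P)$ is the capacity region of [1], and $T_{\mathcal P}(\lambda)$ is the value of the fluid program in [1], [3]. If $\theta\lambda\in\mathcal C(\mathcal P)$ and $\theta\le1$, then $T_{\mathcal P}(\lambda)\ge\theta|\lambda|$.

Short lists fail for a trivial reason if one pair has enough demand to fill many disjoint paths. We exclude this by considering only the following demands. A *user* is an agent with exactly one channel.

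**Definition 2 (Cyclic Demand and Loss).** A demand is *cyclic* if its entries are $0$ or $1$ and its support is a nonempty union of vertex-disjoint directed cycles of users. The *loss* of $\mathcal P$ is the maximum of $|\lambda|/T_{\mathcal P}(\lambda)$ over cyclic demands $\lambda\in\mathcal C$.

## IV. Routing on Sparse Path Systems

We first describe the networks used in both lower bounds, and then state the main theorem.

### A. Bundle Networks

Start with a tree whose vertices are called *hubs*, and give each tree edge a forward direction. Replace each tree edge by a *bundle* of new agents called *lanes*, each having one channel to either end of that edge. Finally, attach users to the hubs. The result is planar. A loop-free path between two users passes through exactly one lane of each bundle between their hubs, and through no other lane.

We designate two kinds of pairs of users, with no user in two pairs.

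- A *long pair* $(i,j)$ is separated by $H$ bundles, all of which it crosses forward.
- A *return pair* $(a,b)$ of a bundle has $a$ attached to the head of the bundle and $b$ attached to its tail.

Given a long pair and a return pair $(a_g,b_g)$ of the $g$th bundle on its way, for each $g\in[H]$, the *round trip* is the demand cycle
$$i\to j\to a_H\to b_H\to a_{H-1}\to b_{H-1}\to\cdots\to a_1\to b_1\to i.\tag{2}$$
It has $2H+2$ unit payments. Apart from the long pair and the return pairs, each payment joins two users of the same hub.

Fix a $k$-sparse system $\mathcal P$. A pair *lists* a lane if some path on its list passes through that lane. Let $\mu(\ell)$ be the fraction of the return pairs of a bundle that list its lane $\ell$. Each return pair lists at most $k$ lanes, so in every bundle
$$\sum_\ell\mu(\ell)\le k.\tag{3}$$

**Lemma 1.** *Let $\lambda$ consist of $S\ge1$ round trips with no user in common. Suppose that no bundle is crossed by more of their long pairs than it has lanes. Then $\lambda\in\mathcal C$. Moreover, for any balanced flow on $\mathcal P$ bounded by $\lambda$:*

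*(a) The fraction of $|\lambda|$ served is $X/S$, where $X$ is the total flow of the long pairs.*

*(b) If no return pair of $\lambda$ lists a lane $\ell$, then no listed path of any pair of $\lambda$ crosses $\ell$ backward, and $\ell$ carries no flow.*

### B. Loss of Throughput

The *chain* $G_{w,H}$ has hubs $v_0,\dots,v_H$, and a bundle of $w$ lanes from $v_{g-1}$ to $v_g$ for each $g\in[H]$. Each bundle has $2w$ return pairs, and there are $w$ long pairs from $v_0$ to $v_H$. Our main result is proved on this network.

**Theorem 1.** *Let $k\ge1$ and $n\ge120k\ln(2k)$, and put*
$$\gamma=\frac{960\,k^2\ln(2k)}{n}.$$
*There is a planar network with $n$ agents and unit capacities on which, for every $k$-sparse system $\mathcal P$ of loop-free paths, some cyclic demand $\lambda\in\mathcal C$ satisfies the following.*

*(a) $T_{\mathcal P}(\lambda)\le\gamma|\lambda|$.*

*(b) Let the arrival rates be $\theta\lambda$ with $\gamma<\theta\le1$. Under every algorithm confined to $\mathcal P$ whose rebalancing rate is at most some $\epsilon<4k(\theta/\gamma-1)$,*
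$$\liminf_{t\to\infty}\frac1t\sum_e q_e(t)>0\quad\text{almost surely}.$$

The rates in (b) lie in $\mathcal C$. Thus no tuning of the algorithm of [1], and no other algorithm on the same lists, stabilizes them with vanishing rebalancing. At $\theta=1$ and small $\gamma$, the rebalancing forced by (b) is of order $n/(k\log(2k))$ per slot, out of a total demand of order $n$.

The theorem concerns lists that are fixed before the demand. It does not apply to the heuristic in [1], which computes new paths from the queue lengths in each slot.

Call a lane of the chain *popular* if $\mu(\ell)>1/2$. The next lemma says that the demand has enough freedom to avoid the other lanes.

**Lemma 2.** *Each bundle of $G_{w,H}$ has fewer than $2k$ popular lanes. Its other lanes can be divided into $4k$ groups, some possibly empty, so that for each group at least $w$ return pairs list no lane of that group.*

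*Sketch of the Proof of Theorem 1.* The complete proofs are in the appendix. The steps are as follows.

- In each bundle we close one group at random, by activating only return pairs that avoid it.
- A long path that mostly uses unpopular lanes meets a closed lane with probability at least $1-1/(2k)$, once $H\ge8k\ln(2k)$.
- Hence, for at least half of the long pairs, every surviving path mostly uses popular lanes.
- Popular lanes can carry at most $4k$ units of such flow, while these pairs request at least $w/2$. Since $n$ is of order $wH$, the bound follows. ∎

## V. Upper Bounds in the Fluid Model

We now examine how much of Theorem 1 can be improved. A cyclic demand routed on a spanning tree is automatically balanced, so lists built from $k$ common trees give a natural benchmark.

**Proposition 1.** *(a) For $k\le w$, the chain $G_{w,H}$ has a $k$-sparse system with $(k/w)\lambda\in\mathcal C(\mathcal P)$ for every cyclic $\lambda\in\mathcal C$.*

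*(b) Every network with $n$ agents and unit capacities has a $k$-sparse system with $\lambda/\rho\in\mathcal C(\mathcal P)$ for every cyclic $\lambda\in\mathcal C$, where*
$$\rho=\min\Big\{n,\ O\Big(\log^2n+\frac{n\log n}{k}\Big)\Big\}.$$

The proof of Theorem 1 gives loss at least $w/(8k)$ on the chain when $H\ge8k\ln(2k)$. By (a), the best lists there are within a factor $8$ of the simplest ones, in which everybody uses the same $k$ lanes. By (b) and Theorem 1, the worst-case loss over unit-capacity networks is $\Theta(n)$ for constant $k$, and $n^{1-o(1)}$ for polylogarithmic $k$. For a polylogarithmic loss, $n^{1/2-o(1)}$ paths are necessary and $n$ paths are sufficient.

## VI. Random Demands and Modified Networks

One might hope to escape Theorem 1 by choosing the lists at random and keeping them secret. The next theorem uses a demand that is independent of the lists.

**Theorem 2.** *For every $h\ge1$ there is a planar unit-capacity network with $n$ agents, where $\log_2n=2h^2+O(h\log(2h))$, and a distribution on its cyclic demands in $\mathcal C$, such that for every $k$ and every $k$-sparse system $\mathcal P$ of loop-free paths,*
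$$\mathbb E\big[T_{\mathcal P}(\lambda)/|\lambda|\big]\le3k\,2^{-h}.$$

By averaging, the bound also holds for random lists independent of $\lambda$. Serving an inverse polylogarithmic fraction in expectation thus requires $k\ge2^{(1-o(1))\sqrt{(\log_2n)/2}}$.

*Sketch of the Proof.* The hubs form a tree of height $h$, and the demand has one of $2^h$ equally likely volume profiles. A lane that is too rare for the volume on its bundle is unlikely to receive return traffic. A lane that is too common belongs to a small set and is congested. A path must avoid both problems on all $h$ bundles, and it can do so for at most one profile. ∎

Both theorems survive two changes of the model. The first admits the routes considered in [4]. The second lets agents use what they know about their own payments.

**Corollary 1.** *Theorems 1 and 2 remain true in each of the following settings, after the number of agents is multiplied by the stated factor.*

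*(a) Routes may revisit agents but use no channel twice, in either direction. The network has maximum degree three and unequal capacities. The factor is an absolute constant.*

*(b) The list of a pair may depend on the $R$ payments preceding it and the $R$ payments following it on its demand cycle. The factor is at most $R+1$.*

## VII. Conclusion and Future Work

We showed that short precomputed lists of loop-free paths cannot replace the path search in throughput optimal payment routing. A constant number of paths loses a linear factor in the worst case, and a polylogarithmic loss requires polynomially many paths. An efficient throughput optimal algorithm must therefore keep large lists or generate paths in response to the demand.

We have not closed the gap between $n^{1/2-o(1)}$ and $n$ paths for general networks. It also remains open whether Theorem 2 can be made polynomial, and what can be achieved with routes that cross a channel more than once.

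## Appendix

### A. Proof of Theorem 1

**The network.** Let $H=\lceil8k\ln(2k)\rceil$, so that $6\le H\le10k\ln(2k)$. Let $w=\lfloor n/(6H)\rfloor$. Since $n\ge12H$, we have $w\ge2$ and $w\ge n/(12H)$. The chain $G_{w,H}$ has $(H+1)+5wH+2w$ agents. This is at most $6wH$, because $(w-1)(H-2)\ge3$. Attach idle users to $v_0$ until there are exactly $n$ agents.

**The demand.** Fix $\mathcal P$. Independently in each bundle, choose one of the $4k$ groups of Lemma 2 uniformly at random, and call its lanes *closed*. Each unpopular lane is closed with probability $1/(4k)$, and no popular lane is closed.

Call a path of a long pair *crowded* if at least $H/2$ of its $H$ lanes are popular. A path that is not crowded has more than $H/2$ unpopular lanes, all in different bundles. It therefore avoids the closed lanes with probability at most
$$\Big(1-\frac1{4k}\Big)^{H/2}\le e^{-H/(8k)}\le\frac1{2k}.$$

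Call a long pair *trapped* if each path on its list is crowded or contains a closed lane. By a union bound over at most $k$ paths, each long pair is trapped with probability at least $1/2$. Fix an outcome in which the set $A$ of trapped pairs satisfies
$$|A|\ge\frac w2\ge\frac{n}{240k\ln(2k)}=\frac{4k}{\gamma}.\tag{4}$$

By Lemma 2, each bundle has at least $w\ge|A|$ return pairs that list no closed lane. In each bundle, assign distinct such pairs to the members of $A$. Let $\lambda$ consist of the resulting $|A|$ round trips. By Lemma 1, $\lambda\in\mathcal C$.

**Part (a).** Consider a balanced flow on $\mathcal P$ bounded by $\lambda$, and let $X$ be the flow of the long pairs. By Lemma 1(b), closed lanes carry no flow. All of $X$ therefore travels on crowded paths, and places a forward load of at least $XH/2$ on the popular lanes. There are fewer than $2kH$ popular lanes, each of capacity $1$. Hence $X\le4k$. By Lemma 1(a) and (4), the fraction served is at most
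$$\frac{4k}{|A|}\le\frac{8k}{w}\le\gamma.$$

**Part (b).** For a lane $\ell$ of the $g$th bundle, let $e_\ell=(v_{g-1},\ell)$. Put $\pi_{e_\ell}=1$ if $\ell$ is closed, and $\pi_{e_\ell}=2/H$ if $\ell$ is popular. Give all other edges weight $0$. All weights lie in $[0,1]$. Every listed path of a pair in $A$ has total weight at least $1$, so
$$\sum_e\pi_ey_e(t)\ge\sum_{(i,j)\in A}a_{ij}(t).\tag{5}$$

Let $\ell$ be closed. Pairs of rate zero almost surely make no requests, so by Lemma 1(b) the queue of $\bar e_\ell$ has no arrivals. Since $s_{e_\ell}=s_{\bar e_\ell}$, the total service of $e_\ell$ over all time is at most $q_{\bar e_\ell}(0)$. The popular lanes contribute at most $(2/H)\cdot2kH=4k$ to $\sum_e\pi_es_e(t)$ in each slot. Summing (1) with these weights and using (5) gives
$$\sum_eq_e(t)\ge\sum_{\tau<t}\sum_{(i,j)\in A}a_{ij}(\tau)-4kt-\sum_eq_e(0)-\sum_{\tau<t}\sum_er_e(\tau).$$
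By the strong law of large numbers and (4), almost surely
$$\liminf_{t\to\infty}\frac1t\sum_eq_e(t)\ge\theta|A|-4k-\epsilon\ge4k\Big(\frac\theta\gamma-1\Big)-\epsilon>0.\qquad∎$$

Extra traffic of total rate $\eta$ between other pairs lowers the last bound by at most $n\eta$, since each unit joins fewer than $n$ queues. The instability thus persists when every pair has a sufficiently small positive rate, as is assumed in [1].

### B. Proof of Lemma 1

In each bundle, give every round trip that crosses it a lane of its own. Send both the long payment and the return payment of that trip through this lane. Each assigned lane then carries one unit in each direction, and so does the channel of each active user. Hence $\lambda\in\mathcal C$.

(a) A user is never an interior vertex of a path. Its channel therefore carries only its own outgoing and incoming payments, and balance makes their flows equal. The flow is thus constant around each cycle (2). All cycles have the same number of payments, which gives the fraction $X/S$.

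(b) Long pairs cross bundles only forward, and pairs at a common hub cross none. Only the return pairs of its bundle can cross $\ell$ backward. If none of those in $\lambda$ lists $\ell$, the backward flow is zero. By balance, so is the forward flow. ∎

### C. Proof of Lemma 2

By (3), fewer than $2k$ lanes have $\mu(\ell)>1/2$. Put each other lane in a group of its own, and let the mass of a group be the sum of $\mu$ over it. Repeatedly merge two groups whose combined mass is at most $1/2$, until no such merge is possible.

Every group now has mass at most $1/2$, and at most one has mass at most $1/4$. By (3), fewer than $4k$ groups have mass above $1/4$. There are thus at most $4k$ groups, and we add empty ones to reach this number. By a union bound, at most half of the $2w$ return pairs list a lane of any given group. ∎

### D. Proof of Proposition 1

A cyclic demand has equally many payments crossing any cut in the two directions. If it lies in $\mathcal C$, this number is at most the number of channels in the cut. It is also at most $n$.

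(a) Number the lanes of each bundle. For each pair of users and each $m\in[k]$, list the path that uses lane $m$ in every bundle it crosses. Give all other pairs any one path. Send $1/w$ of each payment on each of these $k$ choices. If $z\le w$ payments cross a bundle in each direction, then each of its first $k$ lanes carries $z/w\le1$ in each direction. Each active user's channel carries $k/w$ in each direction. This is a balanced flow for $(k/w)\lambda$.

(b) Routing on one spanning tree is balanced and loads each edge by at most $n$. This gives $\rho=n$.

For the other bound, let $F$ be a spanning tree. For a channel $e\in F$, let $\operatorname{cut}_F(e)$ be the number of channels of $G$ joining the two components of $F-e$. Put $\operatorname{cut}_F(e)=0$ for $e\notin F$. We use the following result of [11], obtained there from the trees of [12]: every connected graph on $n$ vertices has a random spanning tree $F$ such that $\mathbb E[\operatorname{cut}_F(e)]\le\alpha$ for every channel $e$, where $\alpha=O(\log^2n)$.

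Draw independent copies $F_1,\dots,F_k$. For a fixed channel $e$, let $Y_m=\min\{\operatorname{cut}_{F_m}(e),n\}/n$. Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_mY_m)\le\exp(2k\alpha/n)$. Markov's inequality gives
$$\mathbb P\Big[\sum_mY_m\ge\frac{2k\alpha}n+2\ln n\Big]\le n^{-2}.$$
There are fewer than $n^2$ channels, so some choice of trees avoids this event for all of them.

List the $k$ tree paths for each pair, and send $1/k$ of every payment on each. The two directions of $e$ receive equal loads of at most
$$\frac nk\sum_mY_m\le2\alpha+\frac{2n\ln n}{k}.$$
Dividing the flow by this quantity proves the claim. ∎

### E. Proof of Theorem 2

**The network.** Let $d=h4^h$ and $\beta=2^{-h}$. Take a complete $d$-ary tree of height $h$. Its leaves are users and its other vertices are hubs. Add a hub $o$ as the parent of the root. Replace the edge from each hub of height $g\in[h]$ to its parent by a bundle directed upward, with $d^g$ lanes and $d^g$ return pairs. Each leaf $i$ has a partner $i^*$ attached to $o$, and the pairs $(i,i^*)$ are the long pairs. Thus $H=h$.

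There are $2d^h$ users in long pairs, at most $d^h$ hubs, and $3hd^h$ lanes and return users. Hence $d^h\le n\le6hd^h$, which gives the stated size.

**The demand.** Choose $\sigma\in\{0,1\}^h$ uniformly. Keep the root. Each kept hub of height $g$ keeps all its children if $\sigma_g=1$, and one uniformly random child otherwise. A kept hub of height $g$ then has
$$N_g(\sigma)=d^{\sigma_1+\dots+\sigma_g}\le d^g$$
kept leaves below it. Put $S=N_h(\sigma)$. Given $\sigma$, each leaf is kept with probability $S/d^h$.

For each kept hub of height $g\in[h]$, choose a uniformly random injection from the kept leaves below it to the return pairs of the bundle above it. Let $\lambda$ consist of the resulting $S$ round trips. By Lemma 1, $\lambda\in\mathcal C$. This distribution does not depend on $\mathcal P$ or $k$.

**Three kinds of paths.** Fix $\mathcal P$. Given $\sigma$, call a lane $\ell$ above a hub of height $g$ *rare* if $N_g\mu(\ell)\le\beta$, and *common* if $N_g\mu(\ell)>\beta d$. A path of a long pair *fits* $\sigma$ if none of its lanes is rare or common. We split the flow $X$ of the long pairs into three parts, and bound each part over all balanced flows bounded by $\lambda$.

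*Paths that fit.* For any $\mu(\ell)$, at most one power $N$ of $d$ satisfies $\beta<N\mu(\ell)\le\beta d$. The sequence $(N_g)$ determines $\sigma$, so each path fits at most one $\sigma$. Let $U$ be the number of kept leaves whose long pair lists a path that fits $\sigma$. Such paths carry at most $U$ units, and
$$\mathbb E\Big[\frac US\Big]=\frac1{2^hd^h}\sum_i\#\{\sigma:\text{some path of }P_{ii^*}\text{ fits }\sigma\}\le k2^{-h}.$$

*Paths with a common lane.* By (3), a bundle above a hub of height $g$ has at most $kN_g/(\beta d)$ common lanes. There are $S/N_g$ kept hubs of that height, and each lane carries at most one unit forward. Summing over $g$, these paths carry at most
$$\frac{hkS}{\beta d}=k2^{-h}S.$$

*The remaining paths.* Each of these contains a rare lane. Condition on $\sigma$ and the kept leaves, and mark the lowest rare lane $\ell$ of each such path. The bundle of $\ell$ has $N_g$ active return pairs, each uniformly distributed. One of them lists $\ell$ with probability at most $N_g\mu(\ell)\le\beta$. If none does, the path carries nothing, by Lemma 1(b). There are at most $kS$ such paths, each carrying at most one unit. Their total flow is thus bounded by a random variable of conditional mean at most $k2^{-h}S$.

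Divide the three bounds by $S$, take expectations and add. Lemma 1(a) gives $\mathbb E[T_{\mathcal P}(\lambda)/|\lambda|]\le3k2^{-h}$. ∎

### F. Proof of Corollary 1

(a) Replace a bundle of $m$ lanes between hubs $u$ and $v$ by a ladder with rails $u_1,\dots,u_m$ and $v_1,\dots,v_m$, and rungs $u_zv_z$ for $z\in[m]$. Add the channels $uu_1$ and $vv_1$. Then replace each hub by a path having one vertex for each channel incident to that hub. Rungs and user channels have capacity $1$, and all other channels have capacity $n$. The network is planar, has maximum degree three, and has $O(n)$ agents.

A route between users that repeats no channel is loop-free, since a second visit to an agent would need four channels there. A loop-free path from $u_1$ to $v_1$ within the ladder uses exactly one rung. Indeed, after first crossing a rung $u_zv_z$, it cannot go on to $v_{z+1}$, because $\{u_z,v_z\}$ separates that vertex from $v_1$. It must return along the second rail, and the vertices $u_1,\dots,u_z$ are already used.

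Once a rung is assigned in each ladder, a round trip is a closed walk in a tree, and so is balanced. Its payments, together with those of the other trips, put at most $n$ units on any edge. Lemma 1 therefore holds with rungs in place of lanes. Both proofs apply unchanged, with $e_\ell$ taken to be the forward direction of rung $\ell$.

(b) Give each long pair and each return pair $R$ new users at its sender's hub and $R$ new users at its receiver's hub. Whenever the pair occurs in a round trip, pass the money through the first $R$ users, in a fixed order, just before the pair. Pass it through the other $R$ users just after the pair.

The $R$ payments on either side of the pair are now the same in every demand we construct, so the pair has a single list. Every added payment joins two users of one hub and has a unique path. All round trips still have equal length, so Lemma 1 and both proofs apply. The number of agents grows by a factor of at most $R+1$. ∎
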